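# An exact formula and a complexity dichotomy for the strong stability radius of a multiobjective integer linear programming problem with parameterized optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strong stability radius of a multiobjective integer linear programming problem with finitely many feasible solutions, whose criteria are partitioned into groups with Pareto dominance inside each group. Emelichev and Nikulin estimated this radius from below and above. We determine it exactly for every partition and all Hölder norms, and deduce explicit bounds that refine theirs and coincide for the set of extreme solutions.

We then classify the complexity of the radius when the feasible set is given as a list. Suppose that all groups are singletons, or there are at most three variables, or both the number of variables and the group sizes are bounded. Then the radius can be found in polynomial time, exactly for Chebyshev norms and within a polynomial factor for other Hölder norms. Under all other upper limits on these two parameters, it is NP-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the input length and $\varepsilon\in(0,1)$ is fixed.

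**Keywords:** Multiobjective problem, integer programming, Pareto set, extreme solutions, strong stability radius, Hölder norms, computational complexity.

## 1 Introduction

The coefficients of a discrete optimization model are seldom known exactly. A stability radius, a notion going back to Leontev [2], measures how far they can move before a prescribed property of the solution set is lost. For *strong stability*, also called $T_1$-stability, the property is that at least one originally efficient solution stays efficient. The surviving solution may depend on the perturbation. For this reason, the known formula for the stability radius of a single efficient solution [3] does not determine the strong stability radius.

Lower and upper bounds for this radius were obtained for the Pareto set in [4, 5] and for the set of extreme solutions in [6]. Emelichev and Nikulin [1] unified them by means of an optimality principle defined by a partition of the criteria. Their theorem is the closest predecessor of this paper. Later work carried the approach over to finite games [7, 8]. To our knowledge, the radius itself has been determined only in special cases, such as that of a one-element Pareto set.

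Algorithms for stability radii of individual solutions appear in [9, 10]. Kuzmin [11] showed that various stability radii of the multicriteria maximum cut problem are intractable. In that problem the feasible set is exponentially large and optimization itself is NP-hard. Our hardness results concern explicitly listed feasible sets, for which the efficient solutions are found by pairwise comparison.

We improve the theorem of [1] in three steps.

- Theorem 1 gives the exact radius for all partitions and all Hölder norms. It also gives explicit bounds that are never weaker than those of [1] and are exact for extreme solutions.
- The general formula is a minimum of exponentially many terms. For at most three variables and Chebyshev norms, Theorem 2 reduces it to polynomially many terms, whatever the number of criteria.
- Theorem 3 shows for which limits on the dimension and the group size the radius is tractable. In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomially computable lower and upper bounds have a polynomially bounded ratio, either for Boolean problems with two criteria or for integer problems with four variables.

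Section 2 fixes the notation and recalls the result of [1]. Six auxiliary statements are proved in Section 3, and the three theorems in Section 4. Section 5 derives closed formulas and compares them with the earlier bounds.

## 2 Main definitions and problem formulation

Let $N_m=\{1,\dots,m\}$, let $C\in\mathbf R^{m\times n}$ have rows $C_i$, and let $X\subset\mathbf Z^n$ be finite, with $n\ge2$ and $|X|\ge2$. We consider the problem
$$Cx\to\min_{x\in X}.$$
It is called *Boolean* if $X\subseteq\{0,1\}^n$. Solutions are columns, cost vectors are rows, and inequalities between vectors are componentwise.

For a matrix $A$ with $n$ columns, $y$ *dominates* $x$ if $Ay\le Ax$ and $Ay\ne Ax$. The undominated elements of $X$ form the Pareto set $P(A)$. Since $X$ is finite, each $x\in X\setminus P(A)$ is dominated by an element of $P(A)$. This property is called *external stability*.

Fix a partition of $N_m$ into nonempty groups $I_1,\dots,I_s$, and let $C_{I_k}$ consist of the rows indexed by $I_k$. The set of *efficient solutions* is
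$$G(C)=\bigcup_{k\in N_s}P(C_{I_k}).$$
It is the Pareto set when $s=1$ and the set of *extreme solutions* when $s=m$. We write
$$G=G(C),\qquad B=X\setminus G,\qquad V=X\setminus\operatorname{conv}G,\qquad \Delta=\{y-x:\ x\in G,\ y\in B\}.$$
Throughout, the problem is assumed to be *non-trivial*, that is, $B\ne\emptyset$. It is *non-degenerate* if $V\neq\emptyset$. By the separation theorem, this agrees with the definition in [1].

Let $p,q\in[1,\infty]$ and $1/p+1/p^*=1$. Put
$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q .$$
The *strong stability radius* is the supremum of all $\varepsilon\ge0$ such that $G\cap G(C+C')\ne\emptyset$ whenever $\|C'\|_{pq}<\varepsilon$. Equivalently,
$$\rho=\rho(p,q)=\inf\{\|C'\|_{pq}:\ G\cap G(C+C')=\emptyset\}.\tag{1}$$
An infimum or minimum over the empty set is $\infty$. Comparing the matrix norms gives
$$\rho(\infty,\infty)\le\rho(p,q)\le n^{1/p}m^{1/q}\rho(\infty,\infty).\tag{2}$$

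With $[\cdot]^+$ denoting the componentwise positive part, set
$$\varphi_k=\max_{x\in G}\min_{y\in B}\frac{\|[C_{I_k}(y-x)]^+\|_q}{\|y-x\|_{p^*}},\qquad \varphi=\max_{k\in N_s}\varphi_k,$$
$$\psi=n^{1/p}m^{1/q}\min_{y\in B}\max_{x\in G}\max_{i\in N_m}\frac{C_i(y-x)}{\|y-x\|_1}.$$
Theorem 1 of [1] states that $0<\varphi\le\rho\le\|C\|_{pq}$ for non-degenerate problems and that $\rho=\infty$ for degenerate ones. For Boolean problems it gives $\rho\le\min\{\psi,\|C\|_{pq}\}$.

Our formula is expressed through cones. For a polyhedral cone $Q\subseteq\mathbf R^n$ and a row $c$, let
$$Q^\circ=\{u:\ ud\le0\ \text{for all } d\in Q\},\qquad \delta(c,Q)=\max\{cd:\ d\in Q,\ \|d\|_{p^*}\le1\}.$$
A cone is *pointed* if it contains no line. To a map $f:G\to B$ we assign the cone
$$Q_f=\operatorname{cone}\{f(x)-x:\ x\in G\}.$$
Let $F$ be the set of maps for which $Q_f$ is pointed. By Gordan's theorem, $f\in F$ if and only if some row $a$ satisfies
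$$a(f(x)-x)<0\quad\text{for all }x\in G.\tag{3}$$
For the constant map $f\equiv y$ we write $Q_y$. Finally, for $y\in V$ and $i\in N_m$, put
$$r_i(y)=\max_{z\in\operatorname{conv}G}\frac{C_i(y-z)}{\|y-z\|_{p^*}}.$$

We use standard facts about polyhedra and the polynomial solvability of linear programming [12].

## 3 Lemmas

The first lemma is the classical minimum norm duality (see [13]). Distances of this kind are also basic in inverse optimization [10, 14].

**Lemma 1.** *For every polyhedral cone $Q$ and every row $c$,*
$$\delta(c,Q)=\min\{\|u-c\|_p:\ u\in Q^\circ\}.$$

*Proof.* Denote the minimum by $t$. If $u\in Q^\circ$, $d\in Q$ and $\|d\|_{p^*}\le1$, then $cd\le(c-u)d\le\|c-u\|_p$. Hence $0\le\delta(c,Q)\le t$.

If $t>0$, separate $Q^\circ$ from the open ball of radius $t$ about $c$. This gives $d$ with $\|d\|_{p^*}=1$ and $ud\le cd-t$ for all $u\in Q^\circ$. As $Q^\circ$ is a cone, $ud\le0$ on $Q^\circ$, so $d\in Q$ by Farkas' lemma. Taking $u=0$ yields $cd\ge t$. □

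The next proof uses external stability and a small multiple of a separating vector, two devices also employed in [1].

**Lemma 2.** *Let $A$ be a matrix with $n$ columns.*

*(a) If $P(A)\cap G=\emptyset$, then there is $f\in F$ such that all rows of $A$ lie in $Q_f^\circ$.*

*(b) If $f\in F$ and all rows of $A$ lie in $Q_f^\circ$, then $A$ is a limit of matrices $A'$ with $P(A')\cap G=\emptyset$.*

*Proof.* (a) For each $x\in G$, choose $f(x)\in P(A)\subseteq B$ dominating $x$. Every row of $A$ is nonpositive on $f(x)-x$, and the sum of the rows satisfies (3).

(b) Take $a$ from (3) and add $\varepsilon a$, with $\varepsilon>0$, to each row of $A$. Under the resulting matrix, $f(x)$ dominates $x$ for every $x\in G$. □

**Lemma 3.** *For $y\in V$, the constant map $y$ belongs to $F$, and $\delta(C_i,Q_y)=r_i(y)$ for all $i\in N_m$. For every $f\in F$,*
$$Q_f^\circ\subseteq\bigcup_{y\in V}Q_y^\circ.\tag{4}$$
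*In particular, $F\ne\emptyset$ if and only if $V\ne\emptyset$.*

*Proof.* Strict separation of $y$ from $\operatorname{conv}G$ gives (3). The nonzero vectors of $Q_y$ are the positive multiples of $y-z$ with $z\in\operatorname{conv}G$. Thus $\delta(C_i,Q_y)=[r_i(y)]^+$. By external stability in the group containing $i$, the set $G$ contains a minimizer of $C_ix$ over $X$. Hence $r_i(y)\ge0$.

Now let $f\in F$ and $u\in Q_f^\circ$, and take $a$ from (3). For $\varepsilon>0$, let $y_\varepsilon$ minimize $u+\varepsilon a$ over $X$. Then
$$(u+\varepsilon a)y_\varepsilon\le(u+\varepsilon a)f(x)<(u+\varepsilon a)x,\qquad x\in G.$$
Therefore $y_\varepsilon\in V$ and $u+\varepsilon a\in Q_{y_\varepsilon}^\circ$. Some $y\in V$ occurs as $y_\varepsilon$ along a sequence $\varepsilon\to0$, and then $u\in Q_y^\circ$. □

Let $H$ be the union of the coordinate hyperplanes of $\mathbf R^n$.

**Lemma 4.** *Let $Q$ be a pointed cone generated by a finite set $D$ of nonzero vectors. Every vertex of the polytope $\Pi=\{d\in Q:\ \|d\|_1\le1\}$ lies in $H$ or equals $d/\|d\|_1$ for some $d\in D$.*

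*Proof.* Let $v\in\Pi$ be of neither kind. If $\|v\|_1<1$, then $(1\pm\varepsilon)v\in\Pi$ for small $\varepsilon$, so $v$ is not a vertex.

Let $\|v\|_1=1$. The extreme rays of $Q$ are spanned by elements of $D$, so $v$ lies in the relative interior of a face of dimension at least two. The linear span of this face contains $g\ne0$ with $\sum_j\operatorname{sign}(v_j)g_j=0$. Since no coordinate of $v$ vanishes, $v\pm\varepsilon g\in\Pi$ for small $\varepsilon$. Again $v$ is not a vertex. □

For $n=3$, let $\mathcal R$ consist of all *pointed* cones of the following two kinds:

- cones generated by at most two vectors of $\Delta$;
- intersections of at most 15 closed half-spaces, each bounded by a plane spanned by two vectors of $\Delta$.

The size of $\mathcal R$ is bounded by a polynomial in $|X|$.

**Lemma 5.** *Let $n=3$. For every $f\in F$ there is $R\in\mathcal R$ with $Q_f\subseteq R$ and $R\cap H=Q_f\cap H$.*

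*Proof.* If $\dim Q_f\le2$, then $Q_f$ is generated by at most two of its generators, and we take $R=Q_f$.

Otherwise, describe $Q_f$ by its facet inequalities $u_td\le0$. Each facet plane is spanned by two vectors of $\Delta$. Fix a coordinate plane $H_j$. The restrictions of the forms $u_t$ to $H_j$ generate a cone in a two-dimensional space. At most four of them generate the same cone: two suffice for a pointed cone or a line, three for a half-plane, and four for the whole plane, by Steinitz's theorem. On $H_j$, the corresponding inequalities imply all the others.

Select such inequalities for $j=1,2,3$. Add three facet inequalities with linearly independent normals, which exist because $Q_f$ is pointed. These at most 15 inequalities define the required pointed cone $R$. □

The last lemma is the common part of two reductions from 3-SAT. Consider a formula with $\nu$ variables and $w$ clauses, each containing three literals on distinct variables. Satisfiability of such formulas is NP-complete [15]. Write literals as pairs $(j,\sigma)$, where $j\in N_\nu$ and $\sigma\in\{+,-\}$.

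Suppose that integer vectors $d_0$, $d_j^+$, $d_j^-$ $(j\in N_\nu)$ and $x^l$ $(l\in N_w)$ are given. For each literal $(j,\sigma)$ of clause $l$, put
$$y^{lj}=x^l+d_j^\sigma,\qquad z^{lj}=y^{lj}-d_0 .$$
The seven points with index $l$ form the $l$-th *cluster*. Let $X$ be the union of the clusters.

**Lemma 6.** *Let $s=1$, and suppose that $C$ and $\alpha,\beta>0$ satisfy the following conditions.*

*(A) $Cd_0>0$. Apart from the pairs $\{y^{lj},z^{lj}\}$, any two of the seven points of a cluster have incomparable criterion vectors.*

*(B) If $v,v'$ belong to different clusters, then $\max_iC_i(v-v')\ge\beta\|v-v'\|_1>0$.*

*(C) For each $j$, the vector $g_j=d_j^++d_j^-$ satisfies $\max_iC_ig_j\ge\beta\|g_j\|_1$.*

*(D) For each $(\sigma_1,\dots,\sigma_\nu)\in\{+,-\}^\nu$, there is $C'$ with $\|C'\|_{\infty\infty}\le\alpha$ such that $(C+C')d_0<0$ and $(C+C')d_j^{\sigma_j}<0$ for all $j$.*

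*Then $\rho(\infty,\infty)\le\alpha$ if the formula is satisfiable, and $\rho(\infty,\infty)\ge\beta$ otherwise.*

*Proof.* Condition (B), applied in both orders, shows that points of different clusters are incomparable. By (A), therefore, $B$ consists of the points $y^{lj}$, and $G$ consists of the points $x^l$ and $z^{lj}$.

Given a satisfying assignment, take $C'$ from (D). Under $C+C'$, each $z^{lj}$ is dominated by $y^{lj}$. Each $x^l$ is dominated by the point $y^{lj}$ of a true literal of clause $l$. Hence $\rho(\infty,\infty)\le\alpha$.

Now let the formula be unsatisfiable, and suppose that $P(C+C')\cap G=\emptyset$. Apply Lemma 2(a) to $C+C'$ to obtain $f\in F$. Then
$$C_id\le-C_i'd\le\|C'\|_{\infty\infty}\|d\|_1,\qquad d\in Q_f,\ i\in N_m.\tag{5}$$
If some $f(x^l)$ lies outside cluster $l$, then (B) and (5) give $\|C'\|_{\infty\infty}\ge\beta$.

Otherwise, $f$ selects a literal from every clause. Two selected literals must be complementary, so $d_j^+,d_j^-\in Q_f$ for some $j$. Their sum $g_j$ belongs to $Q_f$ and is nonzero because $Q_f$ is pointed. Now (C) and (5) give $\|C'\|_{\infty\infty}\ge\beta$. □

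## 4 Main result

For $k\in N_s$, define
$$\gamma_k=\min_{f\in F}\big\|\big(\delta(C_i,Q_f)\big)_{i\in I_k}\big\|_q .$$
For a non-degenerate problem, define also
$$\lambda_k=\Big\|\Big(\min_{y\in V}r_i(y)\Big)_{i\in I_k}\Big\|_q,\qquad \mu_k=\min_{y\in V}\big\|\big(r_i(y)\big)_{i\in I_k}\big\|_q,$$
$$\Phi=\big\|\big(\max\{\varphi_k,\lambda_k\}\big)_{k\in N_s}\big\|_q,\qquad \Psi=\|(\mu_1,\dots,\mu_s)\|_q .$$

**Theorem 1.** *For every non-trivial problem, every partition $(I_1,\dots,I_s)$ and all $p,q\in[1,\infty]$,*
$$\rho(p,q)=\|(\gamma_1,\dots,\gamma_s)\|_q.\tag{6}$$
*This value is finite exactly when the problem is non-degenerate, and in that case*
$$0<\varphi\le\Phi\le\rho(p,q)\le\Psi\le\|C\|_{pq}.\tag{7}$$
*For a Boolean problem, $V=B$ and $\Psi\le\psi$.*

*Proof.* We first prove (6). For every $C'$,
$$\|C'\|_{pq}=\big\|\big(\|C'_{I_k}\|_{pq}\big)_{k\in N_s}\big\|_q.\tag{8}$$
Suppose that $G\cap G(C+C')=\emptyset$. Then $P(C_{I_k}+C'_{I_k})\cap G=\emptyset$ for each $k$. Lemma 2(a) gives $f_k\in F$ with $C_i+C_i'\in Q_{f_k}^\circ$ for $i\in I_k$. By Lemma 1, $\|C_i'\|_p\ge\delta(C_i,Q_{f_k})$, and so $\|C'_{I_k}\|_{pq}\ge\gamma_k$. From (1) and (8) we obtain $\rho\ge\|(\gamma_k)_k\|_q$. This argument also shows that $\rho=\infty$ if $F=\emptyset$.

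Let $F\ne\emptyset$, and let $f_k$ attain $\gamma_k$. For $i\in I_k$, let $A_i$ be a point of $Q_{f_k}^\circ$ nearest to $C_i$ in the norm $l_p$. By Lemma 1 and (8), the matrix $A$ with these rows satisfies
$$\|A-C\|_{pq}=\|(\gamma_k)_k\|_q .$$
Applying Lemma 2(b) to each group, we find matrices $A'$ arbitrarily close to $A$ with $G(A')\cap G=\emptyset$. This proves (6). The finiteness statement follows from Lemma 3.

We turn to (7). Let $x\in P(C_{I_k})$ and $y\in B$. The inequality $C_{I_k}(y-x)\le0$ would force $C_{I_k}y=C_{I_k}x$ and hence $y\in G$. Thus $\varphi_k>0$.

For all $f\in F$ and $x\in G$,
$$\delta(C_i,Q_f)\ge\frac{[C_i(f(x)-x)]^+}{\|f(x)-x\|_{p^*}},$$
which yields $\gamma_k\ge\varphi_k$. By (4) and Lemma 1, $\delta(C_i,Q_f)\ge\min_{y\in V}r_i(y)$, so $\gamma_k\ge\lambda_k$. Restricting the minimum in $\gamma_k$ to constant maps gives $\gamma_k\le\mu_k$. Hölder's inequality gives $r_i(y)\le\|C_i\|_p$. Together with (6), these estimates prove (7).

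Finally, let the problem be Boolean. Each point of $X$ is a vertex of the unit cube, so $V=B$. For fixed $y$, all vectors $y-x$ with $x\in G$ lie in one closed orthant. Hence, for a convex combination $z=\sum_{x\in G}t_xx$,
$$\|y-z\|_1=\sum_{x\in G}t_x\|y-x\|_1 .$$
It follows that
$$\max_{z\in\operatorname{conv}G}\frac{C_i(y-z)}{\|y-z\|_1}=\max_{x\in G}\frac{C_i(y-x)}{\|y-x\|_1}.\tag{9}$$
This number is nonnegative by Lemma 3. Since $\|d\|_1\le n^{1/p}\|d\|_{p^*}$, the number $r_i(y)$ is at most $n^{1/p}$ times (9). Using the same $y$ in every group, we get
$$\Psi\le\min_{y\in B}\|(r_i(y))_{i\in N_m}\|_q\le\psi .\qquad\square$$

The minimum defining $\gamma_k$ ranges over as many as $|B|^{|G|}$ maps, and the choices $f(x)$ for different $x$ interact. In dimension three and for Chebyshev norms, they become independent once a cone from $\mathcal R$ is fixed. Put
$$h_k(d)=\max_{i\in I_k}[C_id]^+ .$$
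The case $n=2$ reduces to $n=3$ by appending a zero coordinate to all solutions and a zero column to $C$, which does not change (6).

**Theorem 2.** *Let $n=3$ and $p=q=\infty$. For every non-trivial problem and every partition,*
$$\rho=\max_{k\in N_s}\ \min_{R\in\mathcal R}\ \max\left\{\max_{\substack{d\in R\cap H\\ \|d\|_1\le1}}h_k(d),\ \ \max_{x\in G}\ \min_{\substack{y\in B\\ y-x\in R}}\frac{h_k(y-x)}{\|y-x\|_1}\right\}.\tag{10}$$

*Proof.* Fix $k$, and let $t(R)$ be the larger of the two quantities in braces. By (6), it suffices to show that $\min_{R\in\mathcal R}t(R)=\gamma_k$. For the present norms,
$$\gamma_k=\min_{f\in F}\max\{h_k(d):\ d\in Q_f,\ \|d\|_1\le1\}.$$

Suppose that $\gamma_k<\infty$. Take a minimizing $f$ and the cone $R$ of Lemma 5. The first quantity in braces is at most $\gamma_k$ because $R\cap H=Q_f\cap H$. The second is at most $\gamma_k$ because $y=f(x)$ is admissible for each $x$. Thus $\min_Rt(R)\le\gamma_k$.

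Conversely, let $t(R)<\infty$. For each $x\in G$, let $f(x)$ attain the innermost minimum in (10). Then $Q_f\subseteq R$, so $Q_f$ is pointed and $f\in F$. By Lemma 4, $h_k\le t(R)$ at every vertex of $\{d\in Q_f:\|d\|_1\le1\}$. As $h_k$ is convex, the inequality holds on the whole polytope. Thus $\gamma_k\le t(R)$. □

We now consider computation. The input consists of the list $X$, a rational matrix $C$ and the partition, and $L$ denotes its binary length. Degenerate problems are recognized by linear programming. For a non-degenerate problem, *approximating $\rho$ within a factor $\Gamma$* means finding $\tau$ with $\tau\le\rho\le\Gamma\tau$.

For $n_0\in\{2,3,\dots,\infty\}$ and $b_0\in\{1,2,\dots,\infty\}$, let $\mathcal K(n_0,b_0)$ be the class of non-trivial problems with $n\le n_0$ and $\max_k|I_k|\le b_0$.

**Theorem 3.** *Fix $n_0$, $b_0$ and $p,q\in[1,\infty]$.*

*(i) Suppose that $b_0=1$, or $n_0\le3$, or both $n_0$ and $b_0$ are finite. Then on $\mathcal K(n_0,b_0)$ one can compute $\rho(\infty,\infty)$ exactly, and approximate $\rho(p,q)$ within the factor $n^{1/p}m^{1/q}$, in polynomial time.*

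*(ii) In every other case, approximating $\rho(p,q)$ on $\mathcal K(n_0,b_0)$ within $2^{L^{1-\varepsilon}}$ is NP-hard for each fixed $\varepsilon\in(0,1)$. This hardness already holds for Boolean problems with $s=1$, $m=2$, and for integer problems with $s=1$, $n=4$.*

*Proof.* (i) By (2), it suffices to compute $\rho(\infty,\infty)$. The set $G$ is found by pairwise comparison, and $V$ by linear programming. Assume that $V\neq\emptyset$.

If $b_0=1$, then $\lambda_k=\mu_k$ for all $k$, so $\rho=\Psi$ by (7). Each number $r_i(y)=\delta(C_i,Q_y)$ is the value of a linear program.

If $n_0\le3$, use (10). The family $\mathcal R$ can be listed in polynomial time, and each term is evaluated by polynomially many linear programs and comparisons.

Let $n_0$ and $b_0$ be finite. The hyperplanes $\{u:ud=0\}$, $d\in\Delta$, cut the space of rows into at most $(|\Delta|+1)^n$ open cells. These can be listed in polynomial time by inserting the hyperplanes one at a time. Call a tuple of cells $(U_i)_{i\in I_k}$ *covering* if for every $x\in G$ there is $y\in B$ such that $u(y-x)<0$ for all $u\in\bigcup_{i\in I_k}U_i$. We claim that, for all $p$ and $q$,
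$$\gamma_k=\min_{(U_i)\ \text{covering}}\ \Big\|\Big(\min_{u\in\overline{U_i}}\|u-C_i\|_p\Big)_{i\in I_k}\Big\|_q.\tag{11}$$

A covering tuple yields a map $f\in F$ with $\overline{U_i}\subseteq Q_f^\circ$ for all $i\in I_k$. By Lemma 1, the right side of (11) is at least $\gamma_k$.

Conversely, for $f\in F$ the cone $Q_f^\circ$ is the closure of the nonempty open set of rows satisfying (3). It is therefore the union of the closures of the cells contained in that set. For each $i\in I_k$, choose such a cell whose closure contains a point of $Q_f^\circ$ nearest to $C_i$. The resulting tuple is covering, and (11) follows.

There are at most $(|\Delta|+1)^{n_0b_0}$ tuples. For $p=\infty$, each distance in (11) is found by linear programming. This proves (i).

(ii) In the remaining cases, either $n_0=\infty$ and $b_0\ge2$, or $n_0\ge4$ and $b_0=\infty$. It is thus enough to treat the two subclasses named in the statement. We realize the conditions of Lemma 6 in each of them, using an integer parameter $K\ge2$.

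*Boolean problems with two criteria.* Let $n=1+\nu+w$, and denote the unit vectors by $e^0,e^1,\dots,e^{\nu+w}$. Put
$$d_0=e^0,\qquad d_j^\pm=\pm e^j,\qquad x^l=e^0+e^{\nu+l}+\sum_{(j,-)\text{ in clause }l}e^j .$$
All points of $X$ are Boolean. With $M=nK+\nu(\nu+1)+1$, define the columns of $C$ by
$$Ce^0=(1,1)^T,\qquad Ce^j=(2j,-2j)^T\ \ (j\in N_\nu),\qquad Ce^{\nu+l}=(lM,-lM)^T\ \ (l\in N_w).$$

(A) Clearly $Cd_0>0$. The criterion vectors in cluster $l$ have the form $Cx^l+(\kappa,-\kappa)^T-(\eta,\eta)^T$, with $\eta\in\{0,1\}$. Here $\kappa=0$ for $x^l$, and $\kappa=\pm2j$ for $y^{lj}$ and $z^{lj}$. Distinct values of $\kappa$ differ by at least 2, so they give incomparable vectors.

(B) For points of different clusters, the last $w$ columns contribute at least $M$ to one component of $C(v-v')$. The other columns contribute at most $1+\nu(\nu+1)$ in absolute value. That component is thus at least $nK\ge K\|v-v'\|_1>0$.

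(C) Here $g_j=0$.

(D) Replace both entries of column $0$ by $-1$. Replace both entries of column $j\in N_\nu$ by $-1$ if $\sigma_j=+$, and by $1$ otherwise. No entry changes by more than $2\nu+1$.

Lemma 6 therefore applies with
$$\alpha=2\nu+1,\qquad\beta=K.\tag{12}$$

*Integer problems with four variables.* We use quadratic polynomials on the moment curve, a device familiar from cyclic polytopes [16]. Identify $(\xi,a_0,a_1,a_2)^T\in\mathbf Z^4$ with the pair $(\xi,\pi)$, where $\pi(t)=a_0+a_1t+a_2t^2$. Let $m=\nu$ and $C_i=(0,1,i,i^2)$, so that $C_i(\xi,\pi)=\pi(i)$. Put
$$d_0=(K^2,\,1),\qquad d_j^+=\big(K^2,\ K-2K(t-j)^2\big),\qquad d_j^-=\big(-K^2,\ 2-2K(t-j)^2\big).$$
Let $W$ be the largest $l_1$-norm of the vectors $d_j^\sigma$ and $d_j^\sigma-d_0$, and put
$$x^l=\big(0,\ 16Wl\,(2t-3)\big).$$

(A) We have $C_id_0=1$ for all $i$. Both $C(y^{lj}-x^l)$ and $C(z^{lj}-x^l)$ are positive in component $j$ and negative in every other component. Since $\nu\ge3$, the required incomparabilities follow.

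(B) Let $v,v'$ lie in clusters $l\ne l'$, and put $S=16W|l-l'|$. Then $v-v'=x^l-x^{l'}+g$, where $\|g\|_1\le2W\le S/8$. For one index $i\in\{1,2\}$ we have $C_i(x^l-x^{l'})=S$, while $|C_ig|\le4\|g\|_1\le S/2$. Also $\|v-v'\|_1\le5S+S/8\le6S$. Hence
$$C_i(v-v')\ge S/2\ge\|v-v'\|_1/12,$$
and in particular $v\ne v'$.

(C) Here $g_j=\big(0,\ K+2-4K(t-j)^2\big)$. Thus $C_jg_j=K+2$ and
$$\|g_j\|_1\le K+2+4K(j+1)^2\le5K(\nu+1)^2 .$$

(D) Put $\theta_i=K$ if $\sigma_i=+$, and $\theta_i=2$ otherwise. Define
$$C_i'=(-\theta_i/K^2,\ 0,\ 0,\ 3/K).$$
Then $\|C'\|_{\infty\infty}=3/K$ and
$$\begin{aligned}
(C_i+C_i')d_0&=1-\theta_i<0,\\
(C_i+C_i')d_j^+&=K-2K(i-j)^2-\theta_i-6,\\
(C_i+C_i')d_j^-&=2-2K(i-j)^2+\theta_i-6 .
\end{aligned}$$
For $i\ne j$, the last two expressions are negative because $2\le\theta_i\le K$. For $i=j$, the value on $d_j^{\sigma_j}$ is $-6$ if $\sigma_j=+$ and $-2$ if $\sigma_j=-$.

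Lemma 6 therefore applies with
$$\alpha=\frac3K,\qquad\beta=\frac1{5(\nu+1)^2}<\frac1{12}.\tag{13}$$

*The size of the gap.* In both constructions, (2) gives $\rho(p,q)\le nm\alpha$ for satisfiable formulas and $\rho(p,q)\ge\beta$ for unsatisfiable ones. Let $N=\nu+w\ge4$ and $K=2^T$, with $T$ a positive integer. All numbers in the input have $O(T+\log N)$ bits. By (12) and (13), there is an absolute constant $c$ such that
$$L\le N^cT,\qquad \frac{\beta}{nm\alpha}\ge\frac{2^T}{N^c}.$$
Choose $T=N^{\lceil(c+1)/\varepsilon\rceil}$. The constructions then take polynomial time, and
$$L^{1-\varepsilon}\le N^cT^{1-\varepsilon}\le T/4,\qquad \log_2\frac{\beta}{nm\alpha}\ge T-N^c\ge 3T/4 .$$
If the constructed problem is degenerate, the formula is unsatisfiable. Otherwise, an approximation $\tau$ within $2^{L^{1-\varepsilon}}$ satisfies $\tau\le nm\alpha$ exactly when the formula is satisfiable. □

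When $b_0=1$, or when $n_0$ and $b_0$ are finite, the proof gives more. For all $p$ and $q$, it expresses the exact radius through polynomially many distances from a point to a polyhedral cone. For $n=3$, unbounded groups and $(p,q)\ne(\infty,\infty)$, we do not determine the complexity of exact computation.

## 5 Corollaries

For singleton groups, $\lambda_k=\mu_k$. Hence (7) and (9) replace the two-sided estimates of [6] and [1, Corollary 5] by an equality.

**Corollary 1.** *For a non-degenerate problem of finding the extreme solutions $(s=m)$ and all $p,q\in[1,\infty]$,*
$$\rho(p,q)=\left\|\left(\min_{y\in V}\ \max_{z\in\operatorname{conv}G}\frac{C_i(y-z)}{\|y-z\|_{p^*}}\right)_{i\in N_m}\right\|_q .$$
*If the problem is Boolean, then*
$$\rho(\infty,q)=\left\|\left(\min_{y\in B}\ \max_{x\in G}\frac{C_i(y-x)}{\|y-x\|_1}\right)_{i\in N_m}\right\|_q .$$

For example, let $X$ consist of the origin and one unit vector, and let all entries of $C$ equal 1. Then $\varphi=1$, $\rho=m^{1/q}$ and $\psi=\|C\|_{pq}=n^{1/p}m^{1/q}$. For $m\ge2$ and finite $p,q$, none of the earlier bounds is attained.

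For $m=1$, the objective is constant on $\operatorname{conv}G$ and $V=B$. Corollary 1 then gives the exact value of the radius estimated in [1, Corollary 3].

**Corollary 2.** *For a non-trivial scalar problem with optimal value $c^*$ and all $p,q\in[1,\infty]$,*
$$\rho(p,q)=\min_{y\in B}\frac{Cy-c^*}{\min_{z\in\operatorname{conv}G}\|y-z\|_{p^*}} .$$

The convex hull cannot be replaced by $G$. For $X=\{(-K,0)^T,(K,0)^T,(0,1)^T\}$ with a positive integer $K$, and $C=(0,1)$, we get $\rho=1$. The expression with $G$ in place of its hull equals $\varphi\le1/K$.

If $G=\{x^0\}$, each cone $Q_f$ is a ray, and so $\gamma_k=\varphi_k$. This extends the formula known for $s=1$ (see [3] and [1, Corollary 2]) to all partitions.

**Corollary 3.** *If $G=\{x^0\}$, then for every partition and all $p,q\in[1,\infty]$,*
$$\rho(p,q)=\left\|\left(\min_{y\in X\setminus\{x^0\}}\frac{\|[C_{I_k}(y-x^0)]^+\|_q}{\|y-x^0\|_{p^*}}\right)_{k\in N_s}\right\|_q .$$

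The Boolean construction also shows, with no complexity assumption, how far the earlier bounds can be from the value (6).

**Corollary 4.** *Let $s=1$, $m=2$ and $p=q=\infty$. Each of the ratios*
$$\frac{\rho}{\varphi}\qquad\text{and}\qquad\frac{\min\{\psi,\|C\|_{\infty\infty}\}}{\rho}$$
*is unbounded on non-trivial Boolean problems with at most 12 variables.*

*Proof.* Use the Boolean construction with $\nu=3$. Comparing $x^l$ and $z^{lj}$ with $y^{lj}$ shows that $\varphi\le6$. The formula consisting of all eight possible clauses is unsatisfiable. It gives $n=12$ and, by (12), $\rho\ge K$.

A formula with two clauses is satisfiable. It gives $n=6$ and $\rho\le7$. For each $y\in B$, the other cluster contains an efficient solution, so $\psi\ge K$ by (B). Also $\|C\|_{\infty\infty}\ge M\ge K$. Letting $K\to\infty$ proves both claims. □
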